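# The Worst-Case Cost of an Unknown Shared Structure in Multi-Task Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in multi-task learning is how much the generalization gap grows when the hypothesis space shared by the tasks has to be learned. We study $m$ independent tasks with $n$ examples each and a bounded Lipschitz loss. Ando and Zhang (2005) bounded the task-averaged gap using two entropies: the uniform $\ell_2$ entropy of each candidate space, and the sup-norm entropy of the family of spaces, which we take in the Hausdorff distance. Under these assumptions we prove a stronger bound. Its leading term is the exact expected gap of the selected space, as if that space had been fixed in advance, with coefficient one. Its remainder involves the product of the two entropies, and for a fixed totally bounded family it vanishes as $m\to\infty$, even when $n$ is fixed. We show that this remainder is worst-case optimal, up to a universal constant, for every $n$, every $m$ and every pair of entropy bounds that are at least 4. Consequences include an oracle inequality over uncountable families of spaces and a multi-task Rademacher chain rule with leading constant one.

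## 1. Introduction

When several prediction problems are related, one can use all of their data to choose a common hypothesis space $\mathcal H_\theta$, and then fit one predictor per problem inside it. With enough problems, choosing $\theta$ ought to be nearly free, and the learner ought to generalize as well as it would with $\theta$ given. This paper determines the worst-case rate at which that happens.

Building on Baxter (2000), Ando and Zhang (2005, Theorem 4) bounded the gap by a constant times an integral of $\sqrt{(a+b/m)/n}$. Here $a$ is the largest entropy of a single space and $b$ is the entropy of the family. As $m$ grows, $b$ drops out. What remains is a multiple of an entropy integral for the worst space on the worst sample. This can far exceed the gap of the space actually selected, and it is vacuous if even one space is very large.

Later work replaced entropies by Gaussian averages, for predictors built on a shared representation. The bounds of Maurer (2016) and Maurer et al. (2016) have no logarithmic factors, but they contain a product of a diameter and a Gaussian average of Lipschitz quotients, which does not vanish with $m$. Tripuraneni et al. (2020) use the ordinary complexity of a single task, multiplied by $\ln(nm)$. For binary classification, Aliakbarpour et al. (2024) characterize the agnostic sample complexity up to constants. Sharp rates are also known for estimating a shared linear subspace (Cai et al., 2026). These results do not isolate the difference between the gaps with unknown and known $\theta$.

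The closest result that does is a lemma of Maurer et al. (2014): the Rademacher complexity of a finite union is at most the largest individual complexity plus a concentration term. Applied to an $\epsilon$-cover of the family, it gives a remainder of order $\epsilon+\sqrt{b(\epsilon)/(nm)}$. For $b(\epsilon)\asymp\epsilon^{-\beta}$ this is $(nm)^{-1/(2+\beta)}$. That argument does not use the fact that, once $\theta$ is fixed, the gap is an average of $m$ independent terms.

We use this fact at every scale. The simplest form of our remainder is
$$
\int_0^1\left[\sqrt{1\wedge\frac{b(\epsilon)}{nm}}+\sqrt{1\wedge\frac{a(\epsilon)}n}\,\sqrt{1\wedge\frac{b(\epsilon)}m}\,\right]d\epsilon ,
$$
and a refinement of the second term makes it worst-case optimal. For example, let $a\asymp\epsilon^{-\alpha}$ and $b\asymp\epsilon^{-\beta}$ with $0<\alpha,\beta<2$. The worst-case cost of not knowing $\theta$ is then $O((nm)^{-1/2})$, uniformly in $n$ and $m$, if and only if $\alpha+\beta<2$.

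The proofs rest on classical tools, namely symmetrization, Dudley's chaining and Talagrand's convex concentration. Treating each task as one observation goes back to Baxter (2000), and chaining a supremum over a shared parameter appears in Maurer (2016). To our knowledge, the resulting remainder and the matching lower bound are new.

Section 2 describes the setting. Section 3 states the main results and works out examples. Section 4 derives data-dependent bounds, and Section 5 discusses the scope of the results. The upper and lower bounds are proved in Appendices A and B.

## 2. The Structural Learning Setting

### 2.1 Joint empirical risk minimization

For $\ell=1,\dots,m$, the sample $S_\ell=\{(X_i^\ell,Y_i^\ell)\}_{i\le n}$ is drawn from a distribution $\mathcal D_\ell$, and all $nm$ examples are independent. Let $R_\ell(f)$ and $\hat R_\ell(f)$ be the true and empirical risks under a loss $L$. We are given nonempty hypothesis spaces $\mathcal H_\theta$, $\theta\in\Gamma$. Joint empirical risk minimization (ERM) minimizes $\sum_\ell\hat R_\ell(f_\ell)$ over $\theta\in\Gamma$ and $f_1,\dots,f_m\in\mathcal H_\theta$.

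We assume throughout that, for all $f,g\in\bigcup_\theta\mathcal H_\theta$ and all examples,
$$
|L(f(x),y)-L(g(x),y)|\le\gamma|f(x)-g(x)|,\qquad |L(f(x),y)-L(f(x'),y')|\le M .
$$
Suprema are assumed measurable. The letters $c,C$ denote positive universal constants that may change from line to line.

The generalization gap of the structure $\theta$ and its mean are
$$
Z(\theta)=\frac1m\sum_{\ell=1}^m\sup_{f\in\mathcal H_\theta}\big(R_\ell(f)-\hat R_\ell(f)\big),\qquad G(\theta)=\mathbb E Z(\theta).
$$
Thus $G(\theta)$ is exactly the expected uniform deviation when $\theta$ is fixed in advance. Every single-task bound on that deviation, including a distribution-dependent one, gives a bound on $G(\theta)$.

### 2.2 Two entropies

Write $\mathcal N(\epsilon,V,d)$ for the covering number of $V$ with centers in $V$. Write $\mathcal N_2(\epsilon,\mathcal H,n)$ for the largest covering number of $\mathcal H$ in the empirical $\ell_2$ distance on $n$ points.

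**Definition 1.** *The distance $d_\infty(\theta,\theta')$ is the Hausdorff distance between $\mathcal H_\theta$ and $\mathcal H_{\theta'}$ in the supremum norm.*

Ando and Zhang display only one of the two directed distances, but refer to $d_\infty$ as a metric. We use the symmetric reading everywhere. A bound centered at $G(\theta)$ needs it, because adjoining the space $\bigcup_\theta\mathcal H_\theta$ to any family makes its one-sided covering number equal to one.

Their theorem states that, with probability at least $1-\eta$,
$$
\sup_\theta Z(\theta)\le C\gamma\inf_{\epsilon_0\ge0}\left[\epsilon_0+\int_{\epsilon_0}^\infty\sqrt{\frac{\sup_\theta\ln\mathcal N_2(\epsilon,\mathcal H_\theta,n)+\frac1m\ln\mathcal N(\epsilon,\Gamma,d_\infty)}n}\,d\epsilon\right]+M\sqrt{\frac{\ln(1/\eta)}{nm}} .\tag{1}
$$

**Definition 2.** *A profile is a nonincreasing function from $(0,1]$ to $[4,\infty]$. The family is bounded by the profiles $(a,b)$ if, for all $\epsilon\in(0,1]$,*
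$$
\sup_\theta\ln\mathcal N_2(\epsilon M/\gamma,\mathcal H_\theta,n)\le a(\epsilon),\qquad \ln\mathcal N(\epsilon M/\gamma,\Gamma,d_\infty)\le b(\epsilon).
$$

The choice $a\equiv\infty$ is allowed, and puts no entropy restriction on the individual spaces.

## 3. The Cost of an Unknown Structure

### 3.1 Main results

**Definition 3.** *Let $\phi(u)=\sqrt{1\wedge u}$. For profiles $a,b$ and $r\in(0,1]$, put*
$$
I=\int_0^1\phi\Big(\frac{b(\epsilon)}{nm}\Big)d\epsilon,\quad
U(r)=\int_0^r\phi\Big(\frac{a(\epsilon)}n\Big)\phi\Big(\frac{b(\epsilon)}m\Big)d\epsilon,\quad
V(r)=\int_0^1\phi\Big(\frac{a(\epsilon)}n\wedge\frac{b(r)}{nm}\Big)d\epsilon,
$$
*and*
$$
\Delta(a,b)=I+\inf_{0<r\le1}\,[U(r)+V(r)] .
$$

The term $I$ is the cost when every space is a single function. The term $U(r)$ accounts for the interaction of the two entropies at scales below $r$. The term $V(r)$ pays for all coarser scales at once. Since $V(1)\le I$, we always have
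$$
\Delta(a,b)\le 2I+U(1).\tag{2}
$$

**Theorem 4.** *Under the assumptions of Section 2.1, if the family is bounded by the profiles $(a,b)$, then*
$$
\mathbb E\sup_{\theta\in\Gamma}|Z(\theta)-G(\theta)|\le CM\Delta(a,b).
$$
*Moreover, for $\eta\in(0,1)$, with probability at least $1-\eta$, for all $\theta\in\Gamma$ and all $f_1,\dots,f_m\in\mathcal H_\theta$,*
$$
\frac1m\sum_{\ell}R_\ell(f_\ell)\le\frac1m\sum_\ell\hat R_\ell(f_\ell)+G(\theta)+CM\Delta(a,b)+M\sqrt{\frac{\ln(1/\eta)}{2nm}} .
$$

The remainder cannot be improved in terms of these profiles, even if $G(\theta)$ is replaced by its supremum.

**Theorem 5.** *For all $n,m\ge1$ and all profiles $a,b$, there are task distributions and a finite family of finite hypothesis spaces, bounded by $(a,b)$, such that under the absolute loss, with $\gamma=M=1$,*
$$
\mathbb E\sup_\theta Z(\theta)\ge\sup_\theta G(\theta)+c\,\Delta(a,b).
$$
*In this example the task-averaged generalization gap of joint ERM equals $\sup_\theta Z(\theta)$.*

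We first describe what these theorems imply. The proofs are in the appendices.

### 3.2 Comparison with the earlier bound

For $\eta\le1/2$, Theorem 4 implies (1) up to the values of the constants. To see this, let $a_0,b_0$ be the left sides in Definition 2, and take $a=4+a_0$ and $b=4+b_0$. Dudley's bound gives $G(\theta)\le CM\int_0^1\phi(a_0/n)$. Also,
$$
U(1)\le\int_0^1\phi(a_0/n)+2I,\qquad I\le\int_0^1\phi\big(b_0/(nm)\big)+\frac2{\sqrt{nm}} .
$$
Now use (2), and absorb the term of order $M/\sqrt{nm}$ into the confidence term.

The gain is clearest when there are many tasks. If $b$ is fixed and finite-valued, then (2) and dominated convergence give $\Delta(a,b)\to0$ as $m\to\infty$. This holds for every $n$ and every $a$, including $a\equiv\infty$. Since $\mathbb E\sup_\theta Z(\theta)\ge\sup_\theta G(\theta)$ always holds, the new bound is asymptotically exact for every totally bounded family and all task distributions.

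### 3.3 Examples

**Finite-dimensional structures.** Let $b(\epsilon)=4q\ln(e/\epsilon)$ with $q\ge1$, and let $a$ be arbitrary. Take $r=n^{-1/2}$, and use $U(r)\le\int_0^r\sqrt{b/m}$ and $V(r)\le\sqrt{b(r)/(nm)}$. This gives
$$
\Delta(a,b)\le C\sqrt{\frac{q\ln(en)}{nm}} .\tag{3}
$$
When $a\equiv\infty$ and $m\ge q\ln(en)$, this is the true order, logarithm included. Indeed, $U(r)$ has at least this order for $r\ge n^{-1/2}$, and $V(r)$ does for $r\le n^{-1/2}$.

The bilinear model of Ando and Zhang uses predictors $\mathbf w^T\Phi(x)+\mathbf v^T\Theta\Psi(x)$, where $\Theta$ is $h\times p$ with orthonormal rows and $\|\mathbf v\|_2\sup_x\|\Psi(x)\|_2\le B$. Its structural entropy is at most $Chp\ln(1+B/\epsilon)$. Hence (3) applies with $q=Chp\ln(e+\gamma B/M)$. For given $\gamma$ and $M$, the high-dimensional component $\mathbf w$ affects the bound only through $G(\Theta)$.

**Polynomial entropies.** Let $a(\epsilon)=4\epsilon^{-\alpha}$ and $b(\epsilon)=4\epsilon^{-\beta}$ with $0<\alpha,\beta<2$. With constants depending on $\alpha$ and $\beta$,
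$$
\Delta(a,b)\asymp\frac1{\sqrt{nm}}\times
\begin{cases}
1,&\alpha+\beta<2,\\
\ln\big(e(n\wedge m)\big),&\alpha+\beta=2,\\
\big(n^{1/\alpha}\wedge m^{1/\beta}\big)^{(\alpha+\beta-2)/2},&\alpha+\beta>2 .
\end{cases}\tag{4}
$$
To verify this, note that for every $r$,
$$
U(1)-U(r)\le\phi(b(r)/m)\int_0^1\sqrt{a/n}\le C_\alpha V(r).
$$
So $\Delta\asymp I+U(1)$, where $I\asymp(nm)^{-1/2}$. Put $\epsilon_*=\max(n^{-1/\alpha},m^{-1/\beta})$. Above $\epsilon_*$, the integrand of $U(1)$ has order $(nm)^{-1/2}\epsilon^{-(\alpha+\beta)/2}$. Since $\alpha,\beta<2$, its integral below $\epsilon_*$ has order $(nm)^{-1/2}\epsilon_*^{1-(\alpha+\beta)/2}$. Adding the two parts gives (4).

In all three cases the right side of (1) has order $n^{-1/2}$, so it does not detect the transition at $\alpha+\beta=2$.

## 4. Data-dependent Bounds

### 4.1 Selecting the structure with a penalty

Because Theorem 4 charges each structure its own complexity, it can be used for model selection. Let $\sigma_i$ be independent fair signs, and define
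$$
\hat P(\theta)=\frac2m\sum_\ell\mathbb E_\sigma\sup_{f\in\mathcal H_\theta}\frac1n\sum_i\sigma_iL(f(X_i^\ell),Y_i^\ell),\qquad P(\theta)=\mathbb E\hat P(\theta).
$$
This is the Rademacher penalty of Koltchinskii (2001) and Bartlett et al. (2002), who considered countable lists of models. Here $\Gamma$ may be uncountable.

**Corollary 6.** *In the setting of Theorem 4, assume also that $0\le L\le M$. Let $\hat\theta$ and $\hat f_\ell\in\mathcal H_{\hat\theta}$ minimize $\frac1m\sum_\ell\hat R_\ell(f_\ell)+\hat P(\theta)$. Then*
$$
\mathbb E\,\frac1m\sum_\ell R_\ell(\hat f_\ell)\le\inf_{\theta\in\Gamma}\Big[\frac1m\sum_\ell\inf_{f\in\mathcal H_\theta}R_\ell(f)+P(\theta)\Big]+CM\Delta(a,b).
$$

### 4.2 Empirical distances between structures

For Rademacher complexities, the supremum norm can be replaced by an empirical norm. Fix the inputs $x_i^\ell$. Let $d_S(\theta,\theta')^2$ be the average over $\ell$ of the squared Hausdorff distance between $\mathcal H_\theta$ and $\mathcal H_{\theta'}$ in $\ell_2(S_\ell)$. Put
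$$
Z_\sigma(\theta)=\frac1m\sum_\ell\sup_{f\in\mathcal H_\theta}\frac1n\sum_i\sigma_i^\ell f(x_i^\ell).
$$

**Corollary 7.** *Suppose all predictors take values in $[-\frac12,\frac12]$. Let $a,b$ be profiles with $\ln\mathcal N(\epsilon,\mathcal H_\theta,\ell_2(S_\ell))\le a(\epsilon)$ for all $\theta,\ell$, and $\ln\mathcal N(\epsilon,\Gamma,d_S)\le b(\epsilon)$. Then*
$$
\mathbb E_\sigma\sup_\theta Z_\sigma(\theta)\le\sup_\theta\mathbb E_\sigma Z_\sigma(\theta)+C\Delta(a,b).
$$

As an application, let $\Gamma$ consist of representations with values in a Euclidean space, and let $\mathcal H_\theta=\mathcal F\circ\theta$ for a class $\mathcal F$ of $\Lambda$-Lipschitz functions with values in $[-\frac12,\frac12]$. Let $g_1\ge n^{-1/2}$ bound the Gaussian complexity of $\mathcal F$ on each $\theta(S_\ell)$, normalized by $1/n$. Let $g_2\ge(nm)^{-1/2}$ bound $\Lambda$ times the Gaussian complexity of $\Gamma$ on all inputs, normalized by $1/(nm)$.

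Sudakov's minoration allows $a=Cng_1^2/\epsilon^2$ and $b=Cnmg_2^2/\epsilon^2$. Bounding either factor of the integrand of $U(1)$ by one, we obtain from (2)
$$
\mathbb E_\sigma\sup_\theta Z_\sigma(\theta)\le\sup_\theta\mathbb E_\sigma Z_\sigma(\theta)+C\ln(enm)\,\big[g_2+\min(g_1,\sqrt n\,g_2)\big].\tag{5}
$$
The chain rule of Tripuraneni et al. (2020) bounds the left side by a quantity of order $\ln(enm)(g_1+g_2)$. The first term in (5) is at most $Cg_1$, so (5) is never worse, up to constants. In the typical case $g_2=O((nm)^{-1/2})$, its remainder vanishes as $m\to\infty$.

## 5. Discussions

The two entropies add in (1), whereas the cost of not knowing $\theta$ also involves their product. The construction in Appendix B explains why. Fine-scale complexity attached to a predictor gives it a small advantage in fitting noise, and $a$ determines the size of that advantage. The structure can then attach this complexity, task by task, to whichever coarse predictor already fits the noise. The entropy $b$ determines how accurately it can do so across the tasks.

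Our optimality statement concerns the task-averaged generalization gap, in the worst case over families with given entropy bounds. It is not a lower bound on the excess risk of arbitrary learners. The extremal families depend on $n$ and $m$, and their tasks have disjoint input supports. For a particular family the cost can be smaller, and bounds that use more information, such as those of Maurer et al. (2014, 2016), can be better at finite $m$.

## Appendix A. Analysis of the Upper Bound

We prove one proposition that gives Theorem 4 and both corollaries. For $v\in\mathbb R^N$, write $|v|^2=\frac1N\sum_jv_j^2$ and $\langle\sigma,v\rangle=\frac1N\sum_j\sigma_jv_j$, where $\sigma$ is a vector of independent fair signs. Note that $|\langle\sigma,v\rangle|\le|v|$. We say that $T\subset\mathbb R^N$ *has entropy $h$* if, for every $\epsilon>0$, it can be covered by at most $e^{h(\epsilon)}$ balls of radius $\epsilon$. Profiles are extended as constants to $\epsilon>1$.

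Let $z_i^\ell$, for $i\le n$ and $\ell\le m$, be independent random elements of sets $\mathcal Z_i^\ell$. Let $\mathcal F_\theta$ be nonempty classes of real functions on the union of these sets. Define
$$
E_\ell(f)=\frac1n\sum_i\big(\mathbb Ef(z_i^\ell)-f(z_i^\ell)\big),\quad Z_\ell(\theta)=\sup_{f\in\mathcal F_\theta}E_\ell(f),\quad Z(\theta)=\frac1m\sum_\ell Z_\ell(\theta).
$$
Let $\|f\|_\ell^2=\frac1n\sum_i\sup_{z\in\mathcal Z_i^\ell}f(z)^2$. Let $d_\ell(\theta,\theta')$ be the corresponding Hausdorff distance between $\mathcal F_\theta$ and $\mathcal F_{\theta'}$, and put $d^2=\frac1m\sum_\ell d_\ell^2$.

**Proposition 8.** *Let $a,b$ be profiles, and assume the following.*

1. *Each function varies by at most $1$ on each $\mathcal Z_i^\ell$.*
2. *For all $\theta,\ell$ and all choices $z_i\in\mathcal Z_i^\ell$, the set $\{(f(z_i))_{i\le n}:f\in\mathcal F_\theta\}$ has entropy $a$.*
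3. *$\ln\mathcal N(\epsilon,\Gamma,d)\le b(\epsilon)$ for all $\epsilon$.*

*Then $\mathbb E\sup_\theta|Z(\theta)-\mathbb EZ(\theta)|\le C\Delta(a,b)$.*

We use three standard facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$.

- **(F1)** If $T\subset\{v\in\mathbb R^N:|v|\le R\}$ has nonincreasing entropy $h\ge1$, then $\|\sup_{v\in T}|\langle\sigma,v\rangle|\|_{\psi_2}\le C\int_0^R\sqrt{h/N}$ (Dudley's bound; van der Vaart and Wellner, 1996, Section 2.2).
- **(F2)** Independent variables satisfy $\|\sum_j(\xi_j-\mathbb E\xi_j)\|_{\psi_2}^2\le C\sum_j\|\xi_j\|_{\psi_2}^2$. Any collection of at most $e^t$ variables, with $t\ge1$, satisfies $\mathbb E\max_j|\xi_j|\le C\sqrt t\max_j\|\xi_j\|_{\psi_2}$ (Vershynin, 2018, Chapter 2).
- **(F3)** If $W$ is convex and $\kappa$-Lipschitz in the unnormalized Euclidean norm, then $\|W(\sigma)-\mathbb EW(\sigma)\|_{\psi_2}\le C\kappa$ (Talagrand's inequality; Vershynin, 2018, Section 5.2).

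Two lemmas prepare the proof.

**Lemma 9.** *Let $T,R,h$ be as in (F1), let $\tau\ge1$, and put $J=\int_0^R\sqrt{(h\wedge\tau)/N}$. There are $\rho\ge0$ and a map $\pi:T\to T$ such that*
$$
|v-\pi v|\le4\rho\ \text{ for all }v\in T,\qquad \rho\sqrt{\tau/N}\le J,\qquad\Big\|\sup_{v\in T}|\langle\sigma,\pi v\rangle|\Big\|_{\psi_2}\le CJ.
$$
*In particular, taking $\tau=N$,*
$$
\Big\|\sup_{v\in T}|\langle\sigma,v\rangle|\Big\|_{\psi_2}\le C\int_0^R\phi(h/N).\tag{6}
$$

**Proof.** Let $\rho=\inf\{\epsilon\in(0,R]:h(\epsilon)\le\tau\}$, with $\rho=R$ if this set is empty. Since $h>\tau$ on $(0,\rho)$, we have $\rho\sqrt{\tau/N}\le J$. If $\rho=0$, take $\pi$ to be the identity and apply (F1).

Otherwise, let $T'\subset T$ be maximal with pairwise distances greater than $4\rho$, and let $\pi v$ be a point of $T'$ within $4\rho$ of $v$. If $\rho=R$, then $T'$ is a single point. If $\rho<R$, then $T'$ has at most $e^{h(2\rho)}\le e^\tau$ points. In both cases $T'$ has entropy $h\wedge\tau$, and (F1) applies. ∎

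Take an independent copy $(\tilde z_i^\ell)$ of the data. For task $\ell$, put $v_f=\frac12(f(\tilde z_i^\ell)-f(z_i^\ell))_{i\le n}$. Then $|v_f|\le\frac12$ and $|v_f-v_g|\le\|f-g\|_\ell$. Covering the two samples separately shows that $\{v_f:f\in\mathcal F_\theta\}$ has entropy $2a$.

From now on in this appendix, $N=nm$. For a tuple $\mathbf f=(f_\ell)$, let $v_{\mathbf f}\in\mathbb R^N$ be the concatenation of the $v_{f_\ell}$. Put $E(\mathbf f)=\frac1m\sum_\ell E_\ell(f_\ell)$ and $\|\mathbf f\|^2=\frac1m\sum_\ell\|f_\ell\|_\ell^2$. By the usual symmetrization, over any deterministic class, the $L_1$ and $\psi_2$ norms of $\sup_f|E_\ell(f)|$ are at most twice those of $\sup_f|\langle\sigma,v_f\rangle|$. The same holds for tuples.

**Lemma 10.** *Let $\omega(u)=\int_0^u\phi(a/n)$.*

*(a) For every double sample, $T=\{v_{\mathbf f}:\mathbf f\in\mathcal F_\theta^m,\ \theta\in\Gamma\}$ has entropy $h(\epsilon)=2m\,a(\epsilon/3)+b(\epsilon/3)$.*

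*(b) If $d(\theta,\theta')\le u$ with $u>0$, then $\bar Z=Z-\mathbb EZ$ satisfies $\|\bar Z(\theta)-\bar Z(\theta')\|_{\psi_2}\le C\omega(u)/\sqrt m$.*

**Proof.** (a) Take an $\epsilon/3$-cover of $\Gamma$. Each $v_{\mathbf f}$ is within $2\epsilon/3$ of some $v_{\mathbf g}$ with $\mathbf g\in\mathcal F_{\theta'}^m$ and $\theta'$ in the cover. For each such $\theta'$, take the product of the $m$ covers of radius $\epsilon/3$ for the individual tasks.

(b) For any $s>d_\ell=d_\ell(\theta,\theta')$,
$$
|Z_\ell(\theta)-Z_\ell(\theta')|\le\sup\{|E_\ell(f-g)|:f\in\mathcal F_\theta,\ g\in\mathcal F_{\theta'},\ \|f-g\|_\ell\le s\}.
$$
The corresponding vectors $v_f-v_g$ have norm at most $s$ and form a set with entropy $4a(\epsilon/2)$. Apply symmetrization and (6), and let $s\downarrow d_\ell$. This gives
$$
\|Z_\ell(\theta)-Z_\ell(\theta')\|_{\psi_2}\le C\omega(d_\ell).
$$
The function $\omega$ is concave and nondecreasing with $\omega(0)=0$, so $\omega(d_\ell)\le(1+d_\ell/u)\,\omega(u)$. Hence $\frac1m\sum_\ell\omega(d_\ell)^2\le4\omega(u)^2$. The tasks are independent, so (F2) gives the claim. ∎

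**Proof of Proposition 8.** If $b(1)=\infty$, then $I=1$ and the claim follows from $|Z|\le1$. Otherwise, any $r$ with $b(r)=\infty$ has $V(r)\ge U(1)$, and so $U(1)+V(1)\le V(r)+I$. It therefore suffices to fix $r$ with $b(r)<\infty$ and prove the bound $C(I+U(r)+V(r))$.

Let $K\ge0$ be the least integer with $4^Kb(r)\ge m$. For $0\le k\le K$, put
$$
e_k=\inf\{\epsilon\in(0,r]:b(\epsilon)\le4^kb(r)\}.
$$
Fix $\delta>0$, and let $\Gamma_k$ be an $(e_k+\delta)$-cover of $\Gamma$ with $\ln|\Gamma_k|\le4^kb(r)$. These covers are deterministic. Given $\theta$, let $\theta_K$ be a nearest point of $\Gamma_K$. Recursively, let $\theta_{k-1}$ be a point of $\Gamma_{k-1}$ nearest to $\theta_k$. Then
$$
\bar Z(\theta)=\bar Z(\theta_0)+\sum_{k=1}^K\big[\bar Z(\theta_k)-\bar Z(\theta_{k-1})\big]+\big[\bar Z(\theta)-\bar Z(\theta_K)\big].
$$
We bound the three parts in turn.

*The coarse part.* By Jensen's inequality, $\mathbb E\max_{\Gamma_0}|\bar Z|\le\mathbb E\max_{\Gamma_0}|Z-\tilde Z|$, where $\tilde Z$ is computed from the independent copy. Exchange $z_i^\ell$ and $\tilde z_i^\ell$ whenever $\sigma_i^\ell=-1$. This preserves the joint law and turns $Z(\theta)-\tilde Z(\theta)$ into $Q_\theta(\sigma)-Q_\theta(-\sigma)$, where
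$$
Q_\theta(\sigma)=\sup_{\mathbf f\in\mathcal F_\theta^m}\big[o(\mathbf f)+\langle\sigma,v_{\mathbf f}\rangle\big],\qquad o(\mathbf f)=\tfrac12\big(E(\mathbf f)+\tilde E(\mathbf f)\big).
$$
Condition on the double sample. Apply Lemma 9 to the set $T$ of Lemma 10(a), with $R=1$ and $\tau=b(r)\wedge N$. Subadditivity of $u\mapsto\sqrt{u\wedge\tau}$ and a change of variable give $J\le C(V(r)+I)$.

Define $W_\theta$ like $Q_\theta$, with $v_{\mathbf f}-\pi v_{\mathbf f}$ in place of $v_{\mathbf f}$. For every $\theta$,
$$
|Q_\theta(\pm\sigma)-W_\theta(\pm\sigma)|\le\sup_{v\in T}|\langle\sigma,\pi v\rangle|,
$$
and the right side has mean at most $CJ$. The function $W_\theta$ is convex and $4\rho/\sqrt N$-Lipschitz. Thus $W_\theta(\sigma)-W_\theta(-\sigma)$ has $\psi_2$ norm at most $C\rho/\sqrt N$ by (F3). It is also bounded by $8\rho$. By (F2),
$$
\mathbb E_\sigma\max_{\theta\in\Gamma_0}|W_\theta(\sigma)-W_\theta(-\sigma)|\le C\rho\sqrt{\tau/N}\le CJ.
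$$
Therefore $\mathbb E\max_{\Gamma_0}|\bar Z|\le C(V(r)+I)$.

*The middle part.* There are at most $\exp(4^kb(r))$ pairs $(\theta_k,\theta_{k-1})$, each at distance at most $e_{k-1}+\delta$. By Lemma 10(b) and (F2), the expected supremum of the absolute value of the sum is at most
$$
C\sum_{k=1}^K2^k\sqrt{b(r)/m}\;\omega(e_{k-1}+\delta).
$$
As $\delta\to0$, this tends to
$$
C\int_0^r\phi\Big(\frac{a(\epsilon)}n\Big)\sum_{1\le k\le K:\ \epsilon<e_{k-1}}2^k\sqrt{b(r)/m}\;d\epsilon .
$$
Each index in the inner sum satisfies $4^{k-1}b(r)<b(\epsilon)\wedge m$. This geometric sum is therefore at most $4\phi(b(\epsilon)/m)$, and the whole expression is at most $CU(r)$.

*The fine part.* Every tuple from $\mathcal F_\theta^m$ is within $e_K+2\delta$ of a tuple from $\mathcal F_{\theta_K}^m$, and conversely. Hence
$$
\sup_\theta|Z(\theta)-Z(\theta_K)|\le\sup\Big\{|E(\mathbf f-\mathbf g)|:\mathbf f,\mathbf g\in\bigcup_\theta\mathcal F_\theta^m,\ \|\mathbf f-\mathbf g\|\le e_K+2\delta\Big\}.
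$$
Centering at most doubles the expectation of the left side. The vectors $v_{\mathbf f}-v_{\mathbf g}$ form a set with entropy $2h(\epsilon/2)$. Symmetrization and (6) thus give a bound whose limit, as $\delta\to0$, is at most
$$
C\int_0^{e_K}\big[\phi(a/n)+\phi(b/N)\big].
$$
On $(0,e_K)$ we have $b>4^Kb(r)\ge m$, so $\phi(b/m)=1$. The last display is therefore at most $C(U(r)+I)$.

Adding the three parts and letting $\delta\to0$ proves the proposition. ∎

**Proof of Theorem 4.** Apply Proposition 8 to the functions $(x,y)\mapsto L(f(x),y)/M$ on $\mathcal Z_i^\ell=\mathcal X\times\mathcal Y$. Assumption 1 is the boundedness condition. The Lipschitz condition gives assumption 2 and $d\le(\gamma/M)d_\infty$, hence assumption 3. This proves the bound in expectation.

Changing one example changes $\sup_\theta(Z(\theta)-G(\theta))$ by at most $M/(nm)$. McDiarmid's inequality gives the bound in probability. ∎

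**Proof of Corollary 6.** Apply Proposition 8 to the functions $(\sigma,x,y)\mapsto-\sigma L(f(x),y)/(2M)$. Averaging over the signs with Jensen's inequality gives $\mathbb E\sup_\theta|\hat P(\theta)-P(\theta)|\le CM\Delta(a,b)$. Symmetrization gives $G\le P$, so
$$
\frac1m\sum_\ell R_\ell(\hat f_\ell)\le\Big[\frac1m\sum_\ell\hat R_\ell(\hat f_\ell)+\hat P(\hat\theta)\Big]+\sup_\theta|Z-G|+\sup_\theta|\hat P-P| .
$$
The bracket is at most its value at any fixed $\theta$ and $f_1,\dots,f_m\in\mathcal H_\theta$. Take expectations, use Theorem 4, and then take the infimum. ∎

**Proof of Corollary 7.** Apply Proposition 8 with $z_i^\ell=(\sigma_i^\ell,x_i^\ell)$, $\mathcal Z_i^\ell=\{\pm1\}\times\{x_i^\ell\}$, and the functions $(\sigma,x)\mapsto-\sigma f(x)$. Then $\|\cdot\|_\ell$ is the $\ell_2(S_\ell)$ norm, and $d=d_S$. ∎

## Appendix B. Analysis of the Lower Bound

In all constructions the label $Y$ is a fair sign independent of the input, and predictors take values in $[-\frac12,\frac12]$. The absolute loss is then $1-yf(x)$, so we may take $\gamma=M=1$. Every predictor has risk $1$, which shows that joint ERM attains $\sup_\theta Z(\theta)$. We write
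$$
E_\ell(f)=R_\ell(f)-\hat R_\ell(f)=\frac1n\sum_iY_i^\ell f(X_i^\ell),\qquad Z_\ell(\theta)=\max_{f\in\mathcal H_\theta}E_\ell(f).
$$

An input consists of its task index $\ell$ and finitely many independent *blocks*, whose law is the same for all tasks. A block of size $\delta$ is a pair $(u,s)$, with $u$ uniform on $\{1,\dots,\delta\}$ and $s$ an independent fair sign. It carries the class $\mathcal C_\delta$ of the $2^\delta$ functions $x\mapsto s\,\chi(u)$, where $\chi\in\{\pm1\}^\delta$.

On a sample of size $N$, let $\xi_\delta=\max_{g\in\mathcal C_\delta}\frac1N\sum_iY_ig(X_i)\ge0$. Multiplying all block signs by $Y$ leaves them independent and fair, so the processes belonging to distinct blocks are independent.

**Lemma 11.** $\ \frac12\phi(\delta/N)\le\mathbb E\xi_\delta\le\|\xi_\delta\|_2\le\phi(\delta/N)$.

**Proof.** We have $\xi_\delta=\frac1N\sum_{j\le\delta}|D_j|$, where $D_j=\sum_iY_is_i1\{u_i=j\}$. With $\mu=N/\delta$, we have $\mathbb ED_j^2=\mu$ and $\mathbb ED_j^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|D_j|\ge\mu/\sqrt{1+3\mu}$, which proves the lower bound. The upper bound follows from the triangle inequality and $\xi_\delta\le1$. ∎

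We combine blocks across scales in the standard way. Let $r\le1$, and let $h\ge2$ be nonincreasing on $(0,1]$. For $1\le k\le K$, put $\epsilon_k=2^{-k}r$, and let $\delta_k$ be the largest power of two not exceeding $(h(\epsilon_k)/2)\wedge N$. We call the $\delta_k$ the *sizes for $(h,r,N)$*. They have two properties.

- **(S1)** For each $\epsilon\in(0,1]$, the distinct values $\delta_k$ with $\epsilon_k\ge\epsilon$ sum to at most $h(\epsilon)$.
- **(S2)** $\phi(\delta_k/N)\ge\frac12\phi(h(\epsilon_k)/N)$.

A positive, bounded, nonincreasing function $F$ satisfies $\sum_{k\le K}\epsilon_kF(\epsilon_k)\ge\frac12\int_0^rF$ once $K$ is large. We always take $K$ this large for the integrand in question.

Use one block for each distinct size, and define
$$
\mathcal A(h,r,N)=\Big\{\sum_{k\le K}\frac{\epsilon_k}{16}\,g_{\delta_k}\ :\ g_\delta\in\mathcal C_\delta\text{ for each distinct size }\delta\Big\}.
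$$
This class is symmetric, and its functions are bounded by $r/16$. Two functions that make the same choices at all levels with $\epsilon_k\ge\epsilon$ differ by at most $\epsilon/4$. By (S1), the class has a sup-norm $\epsilon/4$-cover of size at most $e^{h(\epsilon)}$, and it has at most $e^{\sup h}$ elements.

The maximum of $\frac1N\sum_iY_if(X_i)$ over this class is $\zeta=\sum_k\epsilon_k\xi_{\delta_k}/16$. By Lemma 11 and (S2),
$$
\mathbb E\zeta\ge c\int_0^r\phi(h/N),\qquad\|\zeta\|_2\le2\,\mathbb E\zeta.\tag{7}
$$

**Proof of Theorem 5.** Let $\Pi$ be the supremum of $\mathbb E\sup_\theta Z(\theta)-\sup_\theta G(\theta)$ over finite examples of the above kind that are bounded by $(a,b)$. We will show that
$$
\Pi\ge cI,\qquad\Pi\ge c\,\big(U(r)\wedge V(r)-I\big)\quad\text{for every }r\in(0,1].\tag{8}
$$

To see that this suffices, note that $U$ is continuous and nondecreasing with $U(0+)=0$, while $V$ is positive and nonincreasing. Let $r_*=\sup\{r\in(0,1]:U(r)\le V(r)\}$. Then $U(r_*)\le\sup_r(U\wedge V)$. If $r_*<1$, letting $r\downarrow r_*$ gives $\inf_r(U+V)\le2U(r_*)$. If $r_*=1$, then $\inf_r(U+V)\le U(r_*)+I$. So (8) implies $\Delta\le2I+2\sup_r(U\wedge V)\le C\Pi$.

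*Construction 1: singleton spaces.* Take $\Gamma=\mathcal A(b,1,nm)$ and $\mathcal H_\theta=\{\theta\}$. This family is bounded by $(a,b)$, and $G\equiv0$. Applying (7) to the pooled sample gives $\Pi\ge cI$.

*Construction 2: the case $b(r)\ge2m$.* Put
$$
h(\epsilon)=\tfrac12a(\max(\epsilon,r))\wedge\frac{b(r)}m\ \ge2 .
$$
On disjoint sets of blocks, build $\mathcal A=\mathcal A(h,1,n)$ and $\mathcal B=\mathcal A(a/2,r,n)$. Let $\Gamma=\mathcal A^m$, and for $\theta=(\theta_1,\dots,\theta_m)$ let
$$
\mathcal H_\theta=\big\{x\mapsto f(x)+1\{f=\theta_\ell\}\,g(x)\ :\ f\in\mathcal A,\ g\in\mathcal B\big\},
$$
where $\ell$ is the task index of $x$.

We check the profiles. Any two structures are within distance $r/16$, and $|\Gamma|\le e^{b(r)}$, so the bound $b$ holds. For $\epsilon\ge r$, the cover of $\mathcal A$ gives an $\epsilon$-cover of $\mathcal H_\theta$ of size at most $e^{a(\epsilon)/2}$. For $\epsilon<r$, specify $f$ exactly and cover $\mathcal B$. This takes at most $e^{a(r)/2}e^{a(\epsilon)/2}\le e^{a(\epsilon)}$ functions.

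Fix a task, and let $\zeta_A$ and $\zeta_B$ be the maxima of $E_\ell$ over $\mathcal A$ and $\mathcal B$. Since $\zeta_B\ge0$,
$$
Z_\ell(\theta)=\max\big(\zeta_A,\ E_\ell(\theta_\ell)+\zeta_B\big).
$$
The coordinates $\theta_\ell$ can be optimized separately, giving $\zeta_A+\zeta_B$ in each task. Thus, for every fixed $\theta$,
$$
\mathbb E\sup_{\theta'}Z(\theta')-G(\theta)=\frac1m\sum_\ell\mathbb E\min\big(\zeta_B,\ \zeta_A-E_\ell(\theta_\ell)\big).
$$
The two arguments of the minimum are nonnegative and independent. The second has mean $\mathbb E\zeta_A$ and is at most $2\zeta_A$, by symmetry of $\mathcal A$. By (7) and the Paley–Zygmund inequality, each is at least half its mean with probability at least $1/64$. Hence $\Pi\ge c\,(\mathbb E\zeta_A\wedge\mathbb E\zeta_B)$.

By (7), $\mathbb E\zeta_B\ge cU(r)$. The part of the integral $V(r)$ over $(0,r)$ is at most $r\,\phi(b(r)/(nm))\le I$, so (7) also gives $\mathbb E\zeta_A\ge c(V(r)-I)$. This proves (8) for such $r$.

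*Construction 3: the case $b(r)<2m$.* Here the structure may not have enough entropy to treat each task separately, so it acts on groups of tasks.

Let $\delta_k$ be the sizes for $(a/2,r,n)$, with one block for each distinct size. Add one further block of size $1$, with sign $s_0$. Let $\nu_k$ be the sizes for $(b,r,m)$. For each distinct value $\nu$ among them, partition the tasks into $\nu$ nonempty groups of size at most $2m/\nu$.

A structure $\theta$ assigns a sign to every group of every partition. Let $\theta_{k\ell}$ be the sign of the group containing $\ell$ in the partition for $\nu_k$. Define $\mathcal H_\theta$ to consist of the functions
$$
x\mapsto\frac{\tau s_0}4+\lambda\sum_{k\le K}\frac{\epsilon_k}{16}\,\big(\kappa_{k\ell}+\tau\theta_{k\ell}\big)\,g_{\delta_k}(x),\qquad\tau\in\{\pm1\},\ g_\delta\in\mathcal C_\delta,
$$
where $\ell$ is the task index of $x$. We now specify $\lambda$ and $\kappa_{k\ell}$.

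Within a given task, write
$$
T_0=E_\ell(s_0/4),\qquad w_k=\lambda\epsilon_k\xi_{\delta_k}/16,\qquad W=\sum_kw_k .
$$
Put $t_0=1/(16\sqrt n)$, and let $\lambda$ be the largest number in $(0,1]$ for which $\mathbb EW\le t_0/16$. For fixed $\theta$, put
$$
\mu_{k\ell}=\mathbb E\Big|T_0+\sum_{1\le j\le k}\theta_{j\ell}w_j\Big|,\qquad\kappa_{k\ell}=2-\frac{\mu_{k\ell}-\mu_{k-1,\ell}}{\mathbb Ew_k}.
$$
By the triangle inequality, $\kappa_{k\ell}\in[1,3]$. It depends only on $\theta_{1\ell},\dots,\theta_{k\ell}$.

The coefficients $\kappa_{k\ell}+\tau\theta_{k\ell}$ lie in $[0,4]$. So all predictors are bounded by $\frac12$, and the levels with $\epsilon_k<\epsilon$ contribute at most $\epsilon/2$ to each. By (S1), fixing $\tau$ and the choices at the other levels gives an $\epsilon$-cover of $\mathcal H_\theta$ of size at most $2^{1+a(\epsilon)/2}\le e^{a(\epsilon)}$. Likewise, two structures that agree on the partitions with $\epsilon_k\ge\epsilon$ are within $d_\infty$-distance $\epsilon$, and there are at most $2^{b(\epsilon)}$ such assignments. The family is therefore bounded by $(a,b)$.

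Because the coefficients are nonnegative, maximizing first over the $g_\delta$ and then over $\tau$ gives
$$
Z_\ell(\theta)=\sum_k\kappa_{k\ell}w_k+|T_0+T_\ell(\theta)|,\qquad T_\ell(\theta)=\sum_k\theta_{k\ell}w_k .
$$
The expectation telescopes to $\mathbb EZ_\ell(\theta)=2\,\mathbb EW+\mathbb E|T_0|$. Thus $G(\theta)$ has the same value $G$ for every structure.

Write $T_0=\sigma_\ell t$, where $t=|T_0|$ and $\sigma_\ell$ is a fair sign, chosen by an independent coin when $T_0=0$. The signs $\sigma_1,\dots,\sigma_m$ are independent of each other and of all the variables $t,w_k$. Let $[y]_t$ denote the clipping of $y$ to $[-t,t]$. The identity $|\sigma t+y|=\max(t,|y|)+\sigma[y]_t$ gives
$$
Z_\ell(\theta)=\Big\{\sum_k\kappa_{k\ell}w_k+\max\big(t,|T_\ell(\theta)|\big)\Big\}+\sigma_\ell\,[T_\ell(\theta)]_t .
$$
For each fixed $\theta$, the last term has mean zero. So the expression in braces has mean $G$, and it is independent of the signs.

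Let $\hat\theta$ assign to each group the majority of its signs $\sigma_\ell$, with ties going to $+1$. Since $\hat\theta$ depends only on the signs,
$$
\mathbb EZ_\ell(\hat\theta)-G=\mathbb E\,\sigma_\ell[T_\ell(\hat\theta)]_t .
$$
Changing $\sigma_\ell$ from $-1$ to $+1$ cannot decrease $T_\ell(\hat\theta)$. Hence the average of $\sigma_\ell[T_\ell(\hat\theta)]_t$ over $\sigma_\ell$ is nonnegative for every value of the other variables. On the event $\{W\le t\}$, clipping has no effect. Restricting to this event, we obtain
$$
\mathbb EZ_\ell(\hat\theta)-G\ge\sum_k\mathbb E\big[w_k1\{W\le t\}\big]\;\mathbb E\big[\sigma_\ell\hat\theta_{k\ell}\big].\tag{9}
$$

We bound the two factors. Lemma 11 and the Paley–Zygmund inequality give $\Pr(t\ge t_0)\ge1/16$. Markov's inequality gives $\Pr(W>t_0)\le1/16$, so by Cauchy–Schwarz and Lemma 11,
$$
\mathbb E\big[w_k1\{W>t_0\}\big]\le\|w_k\|_2/4\le\mathbb Ew_k/2 .
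$$
Since $t$ is independent of $(w_k)_k$, the first factor in (9) is at least $\mathbb Ew_k/32$. It is the same for every task.

A sum of $j\le2m/\nu$ fair signs has mean absolute value at least $\sqrt{j/3}\ge j\sqrt{\nu/(6m)}$. Summing over the groups and using (S2),
$$
\frac1m\sum_\ell\mathbb E\big[\sigma_\ell\hat\theta_{k\ell}\big]\ge\sqrt{\frac{\nu_k}{6m}}\ge c\,\phi\Big(\frac{b(\epsilon_k)}m\Big).
$$
Averaging (9) over the tasks now gives
$$
\Pi\ge c\sum_k\mathbb Ew_k\;\phi\big(b(\epsilon_k)/m\big).
$$
If $\lambda=1$, then Lemma 11 and (S2) show that the right side is at least
$$
c\sum_k\epsilon_k\,\phi\big(a(\epsilon_k)/n\big)\,\phi\big(b(\epsilon_k)/m\big)\ge cU(r).
$$
If $\lambda<1$, then $\mathbb EW=t_0/16$. Since $b(r)<2m$, the right side is then at least
$$
\frac c{\sqrt n}\,\phi\big(b(r)/m\big)\ge c\sqrt{\frac{b(r)}{nm}}\ge cV(r).
$$
In either case (8) holds, which completes the proof. ∎
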